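# Fairness without Independence in Planning on Nondeterministic Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic fairness assumes that the outcomes of each state-action pair form a random sequence, and that these sequences are independent. State-action fairness keeps a small part of the first assumption and drops the second. We ask what happens to planning for LTL/LTLf goals when more of the first assumption is kept. Call a fairness notion *local* if it imposes a probability-one condition on each outcome sequence separately. No local notion captures stochastic fairness, and strengthening state-action fairness locally raises the complexity beyond that of either notion. A problem is solvable under some ω-regular local notion exactly when it is solvable assuming that every infinite outcome sequence contains every finite pattern. Deciding this is 2EXPSPACE-complete in the goal and EXPSPACE-complete in a domain represented by circuits. Under every local notion that implies the law of large numbers for patterns, planning is undecidable, already on a fixed domain with six states and one action.

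## 1 Introduction

An agent whose actions may fail usually has to retry them, and retrying works only under an assumption on how the environment picks outcomes. Two such assumptions are standard in fully observable nondeterministic planning.

**Stochastic fairness.** Outcomes are drawn independently, with fixed positive probabilities that the agent need not know, and the goal must hold with probability one. For reachability goals this gives strong-cyclic planning (Cimatti et al. 2003).

**State-action fairness.** An action that is used infinitely often in a state produces each of its outcomes there infinitely often. The goal must hold on all traces with this property (D'Ippolito, Rodríguez, and Sardina 2018).

Aminof, De Giacomo, and Rubin (2020) showed that these assumptions differ for temporally extended goals, although planning is 2EXPTIME-complete in the goal under both. Their counterexamples use a domain with one nondeterministic state-action pair, and an environment that alternates between its two outcomes.

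**What is left of stochastic fairness without independence?** An alternating sequence looks nothing like a sequence of coin tosses. This suggests repairing state-action fairness by asking more of the outcomes of each pair. We could ask that they contain every finite pattern, which we call *pattern fairness*. We could further ask that the patterns have the frequencies they would have in a random sequence, which we call *frequency fairness*.

Such assumptions are *local*: they describe each pair by itself, and say nothing about how different pairs are correlated. They suit a modeller who has examined the actions one at a time and cannot rule out common causes of failure. To our knowledge, planning under them has not been studied.

**Outline of the paper and contributions.** Section 3 shows that the repair works on domains with one nondeterministic pair, and that no local notion works on a certain domain with two. Section 4 shows that planning on that domain is undecidable under frequency fairness and under every stronger local notion.

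Section 5 gives an algorithm for pattern fairness, although this assumption is not ω-regular. It also shows that pattern fairness solves exactly the problems that some ω-regular local notion solves. Section 6 proves matching lower bounds.

The table lists the assumptions from weakest to strongest, with our results in bold. For the other entries see Aminof, De Giacomo, and Rubin (2020), Courcoubetis and Yannakakis (1995), and Rintanen (2004).

| Fairness | Goal complexity | Domain complexity |
|---|---|---|
| state-action | 2EXPTIME-complete | in NEXPTIME |
| pattern | **2EXPSPACE-complete** | **EXPSPACE-complete** |
| frequency | **undecidable** | not determined here |
| stochastic | 2EXPTIME-complete | EXPTIME-complete |

## 2 Locally Fair Planning Problems

**Domains, traces and policies.** A *domain* $D=(St,Act,s_0,Tr)$ has finite sets of states and actions, both labelled by atoms, an initial state, and sets $Tr(s,a)\subseteq St$ of outcomes. A *pair* is a $p=(s,a)$ for which $O_p:=Tr(s,a)$ is nonempty. It is *nondeterministic* if $|O_p|\ge2$. Every state belongs to some pair.

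A *trace* is an infinite sequence $(s_0,a_0)(s_1,a_1)\cdots$ with $s_{i+1}\in Tr(s_i,a_i)$. A *policy* $f$ maps each history $s_0\cdots s_i$ to an action applicable in $s_i$, and an *$f$-trace* is a trace that follows $f$.

**Goals.** Goals are LTL or LTLf formulas, with the operators $\bigcirc$ (next), $\mathsf U$, $\Diamond$ and $\Box$. A trace satisfies an LTLf formula if one of its finite prefixes does. All our results hold for both logics.

**Stochastic fairness.** Give each pair $p$ a distribution with support $O_p$. The problem $\langle D,\psi\rangle$ is *solvable under stochastic fairness* if some policy satisfies $\psi$ with probability one. Solvability does not depend on the distributions, and finite-state policies suffice (Courcoubetis and Yannakakis 1995).

**Local fairness.** The *record* of a pair $p$ in a trace is the finite or infinite sequence of outcomes that follow the occurrences of $p$.

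A *local notion* assigns to each pair $p$ of each domain a set $L_p\subseteq O_p^\omega$. This set must have measure one under $\mu^\omega$ for every distribution $\mu$ with support $O_p$. A trace is *fair* if, for every $p$, the record of $p$ is finite or belongs to $L_p$. A policy $f$ *solves* $\langle D,\psi\rangle$ under the notion if all fair $f$-traces satisfy $\psi$.

We use the following notions.

- *$k$-pattern fairness:* every word of length $k$ over $O_p$ occurs infinitely often. The case $k=1$ is state-action fairness.
- *Pattern fairness:* the record is *rich*, that is, every finite word over $O_p$ occurs in it as a factor. Every word then occurs infinitely often, so richness does not depend on finite prefixes.
- *Frequency fairness:* the record is $\mu$-*normal* for some $\mu$ with support $O_p$. That is, each word $o_1\cdots o_k$ occurs with limiting frequency $\mu(o_1)\cdots\mu(o_k)$.

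A local notion is *regular* if every $L_p$ is ω-regular. It is *statistical* if it is at least as strong as frequency fairness, meaning that every $L_p$ consists of normal sequences.

**Fact 1** (Staiger 1998). *An ω-regular set of uniform measure one contains every rich sequence.*

**Computational complexity.** In a *compact* domain, states and actions are bit vectors, and transitions and labels are given by Boolean circuits. Domains are compact unless we call them *explicit*. Goal complexity is measured with the domain fixed, and domain complexity with the goal fixed. Hardness means hardness for some fixed domain or goal, respectively.

**Example 1.** The domain $D_2$ tosses two coins in turn. It has one action and six states, and starts in $c_1$:
$$c_1\to\{0_1,1_1\}\to c_2\to\{0_2,1_2\}\to c_1 .$$
Each state is labelled by its own name. We identify a trace with the two records $x,y\in\{0,1\}^\omega$ of the coins.

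## 3 Local Fairness ≢ Stochastic Fairness

**Proposition 1.** *A problem that is solvable under some local notion is solvable under stochastic fairness.*

*Proof.* Draw an infinite sequence of outcomes for each pair in advance, and use its letters in order. This gives the usual distribution on $f$-traces. Each drawn sequence lies in its set $L_p$ almost surely, so almost every $f$-trace is fair. ∎

The next proposition covers the counterexamples of Aminof, De Giacomo, and Rubin.

**Proposition 2.** *If $D$ has only one nondeterministic pair, then $\langle D,\psi\rangle$ is solvable under pattern fairness iff it is solvable under stochastic fairness.*

*Proof.* One direction is Proposition 1. For the other, let $p$ be the pair and let $f$ be a finite-state stochastic solution. For $x\in O_p^\omega$, let $\tau_x$ be the $f$-trace that reads the outcomes of $p$ from $x$. The set $\{x:\tau_x\models\psi\}$ is ω-regular and has measure one, so it contains every rich $x$ by Fact 1. Every pattern-fair $f$-trace is $\tau_x$ for some rich $x$, since a finite record can be extended to a rich sequence. ∎

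**Proposition 3.** *On $D_2$, the goal "$x_i\ne y_i$ for some $i$" is solvable under stochastic fairness and under no local notion.*

*Proof.* Independent coins eventually differ with probability one. The sets that a local notion assigns to the two coins have uniform measure one, so they share a sequence $x$. The trace $(x,x)$ is fair and violates the goal. ∎

## 4 Undecidability of Frequency-Fair Planning

In Proposition 3 one coin copies the other. We now let one coin be a measure-preserving rearrangement of the other. Whether a suitable rearrangement exists is a counting question, and it can express Hilbert's tenth problem.

**Theorem 1.** *From an integer polynomial $R(n_1,\dots,n_k)$ one can compute an LTL/LTLf goal $\psi_R$ such that:*

1. *if $R$ has a zero in the positive integers, then $\langle D_2,\psi_R\rangle$ is solvable under frequency fairness;*
2. *otherwise, it is solvable under no local notion.*

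*Proof.* Write $1-R^2=P-Q$, where $P$ and $Q$ have nonnegative integer coefficients. For a tuple $\bar n$ of positive integers, $R(\bar n)=0$ iff $P(\bar n)>Q(\bar n)$.

*Markings.* Write $P$ and $Q$ as sums of monomials with coefficient one, allowing repetitions. Give each of these summands its own name $j$. Suppose that $j$ names $n_{i_1}\cdots n_{i_d}$. A *$j$-marking for $\bar n$* is a word with letters of the form $(j,i,S)$, where $S\subseteq\{1,\dots,d\}$, such that:

- the middle components spell $1^{n_1}2^{n_2}\cdots k^{n_k}$;
- each $e\in\{1,\dots,d\}$ belongs to the set $S$ of exactly one position, and that position has middle component $i_e$.

There are $n_{i_1}\cdots n_{i_d}$ such words.

*Blocks.* Add two delimiters $\triangleright,\triangleleft$ to the finite alphabet of markings, and number all the letters $1,\dots,m$. Encode letter $c$ by the codeword $11\,0^c\,1\,0^{m+1-c}$. A *block* is the encoding of $\triangleright u\triangleleft$ for a marking $u$.

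Let $U_{\bar n}$ and $V_{\bar n}$ be the sets of blocks for $\bar n$ that come from $P$ and from $Q$, respectively. They are disjoint, with $|U_{\bar n}|=P(\bar n)$ and $|V_{\bar n}|=Q(\bar n)$. Blocks have three properties.

(B1) All blocks for $\bar n$ have the same length and the same number of ones.

(B2) Distinct occurrences of blocks in a sequence do not overlap. Indeed, a block ends in $0$ and contains $11$ only at the start of a codeword. An occurrence that starts within another therefore starts at a codeword, which must be that of $\triangleright$. So the two start together, and both end at the first $\triangleleft$.

(B3) An occurrence of $111$ can meet a block only in the first two letters of the block. This holds because a block starts with $110$, ends in $0$, and does not contain $111$.

*The goal.* The goal $\psi_R$ says that on some finite interval of indices:

(a) exactly one of $x$ and $y$ reads $111$; or

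(b) for some $\bar n$, $x$ reads a word of $U_{\bar n}$ and $y$ does not read a word of $V_{\bar n}$.

These are first-order properties of the corresponding interval of the trace. Codewords have a fixed length, the conditions defining markings are first-order, and two aligned blocks have the same $\bar n$ iff their middle components agree. First-order sentences translate effectively into LTL and LTLf (Kamp 1968; De Giacomo and Vardi 2013). A trace contains such an interval iff some prefix does, so the two readings agree.

*Proof of 1.* Let $P(\bar n)>Q(\bar n)$. Suppose that $x$ is $\mu$-normal, $y$ is $\nu$-normal, and $(x,y)$ violates $\psi_R$. Since (a) never holds, $\mu(1)^3=\nu(1)^3$, and so $\mu=\nu$. By (B1), all blocks for $\bar n$ occur in both $x$ and $y$ with the same frequency $\gamma>0$. Since (b) never holds, $P(\bar n)\gamma\le Q(\bar n)\gamma$. This is a contradiction.

*Proof of 2.* Now $P(\bar n)\le Q(\bar n)$ for all $\bar n$, so there are injections $\iota_{\bar n}:U_{\bar n}\to V_{\bar n}$. Let $\pi$ exchange each $u\in U_{\bar n}$ with $\iota_{\bar n}(u)$ and fix all other blocks. Let $\Pi(x)$ be the result of applying $\pi$ to every occurrence of a block in $x$. This is well defined by (B1) and (B2).

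The trace $(x,\Pi(x))$ never satisfies (b), by construction. It never satisfies (a), because by (B3) an occurrence of $111$ in either sequence uses only unchanged positions.

We claim that $\Pi$ preserves the uniform measure. Let $\Pi_\ell$ apply $\pi$ only to the blocks lying within the first $\ell$ positions. By (B2), a block of $\Pi_\ell(x)$ either occupies a rewritten interval or is disjoint from all of them. Hence $x$ and $\Pi_\ell(x)$ have blocks on the same intervals, and $\Pi_\ell$ is an involution. It permutes the prefixes of length $\ell$ and leaves the rest unchanged, so it preserves the measure. Each coordinate of $\Pi_\ell(x)$ equals that of $\Pi(x)$ for large $\ell$. By dominated convergence, $\Pi^{-1}(C)$ and $C$ have the same measure for every cylinder $C$, which proves the claim.

Let a local notion assign $L_1$ and $L_2$ to the coins. Then $L_1\cap\Pi^{-1}(L_2)$ has measure one. For any $x$ in this set, $(x,\Pi(x))$ is fair and violates $\psi_R$. ∎

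**Corollary 1.** *Each of the following questions about an LTL/LTLf goal $\psi$ on $D_2$ is undecidable.*

1. *Is $\psi$ solvable under $\mathcal F$, where $\mathcal F$ is any fixed statistical local notion?*
2. *Is $\psi$ solvable under some local notion?*
3. *Does $\psi$ hold almost surely under every joint distribution of $(x,y)$ whose two marginals are uniform on $\{0,1\}^\omega$?*

*Proof.* It is undecidable whether $R$ has a zero in the positive integers (Matiyasevich 1970). For $\psi_R$, each question has a positive answer iff there is such a zero. For the first two this is Theorem 1. For the third, uniform marginals make $x$ and $y$ almost surely normal, which settles the case with a zero. If there is no zero, take $x$ uniform and $y=\Pi(x)$. ∎

## 5 Algorithm for Pattern-Fair Planning

**Theorem 2.** *Planning for LTL/LTLf goals under pattern fairness is in 2EXPSPACE. For a fixed goal it is in EXPSPACE, and in PSPACE for explicit domains. Every solvable problem has a finite-state solution.*

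We reduce the problem to a game with infinitely many obligations for the environment, one for each word. The algorithm searches for a word that the agent can prevent, without ever storing that word.

**Record games.** A *record game* is played on a finite graph whose vertices are divided between the agent and the environment. Some vertices may be *terminal*: these stop the play and name its winner. All other vertices have successors. There are finitely many *requirements* $r$, each with a set $I_r$ of vertices, and each of one of two kinds.

- A *Rabin requirement* also has a set $F_r$ of vertices. A play *breaks* it by visiting $I_r$ infinitely often and $F_r$ finitely often.
- A *record requirement* also has a finite alphabet $O_r$ and a labelling $\lambda_r:I_r\to O_r$. The *$r$-record* of a play lists the labels of its visits to $I_r$. The play *breaks* $r$ if this record is infinite and not rich.

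The agent wins an infinite play iff the play breaks some requirement. This condition is prefix-independent. All objectives below are Borel, and hence determined (Martin 1975).

Terminals can be eliminated in the usual way. Remove the attractor of each player to that player's terminals. What remains is a game without terminals, and a player can leave it only by entering the opponent's attractor. So its vertices keep their winners.

**Blocking a requirement.** Consider a game without terminals. A *trap* is a nonempty set $Z$ of vertices in which every environment vertex has all its successors in $Z$, and every agent vertex has at least one. Fix a trap $Z$ and a requirement $r$, and restrict the game to $Z$.

For $X\subseteq Z$, let $\mathrm{Pre}(X)$ be the set of vertices from which the agent can force the next vertex to be in $X$.

For $T\subseteq I_r\cap Z$, form a new game by dropping $r$ and making all of $I_r\cap Z$ terminal, with the agent winning exactly at the terminals in $T$. Let $\mathrm{Cut}(T)$ be the agent's winning region in this game. Note that $\mathrm{Cut}$ is monotone, and that the new game has one requirement fewer.

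If $r$ is a Rabin requirement, we say that $Z$ *blocks* $r$ when $Z\cap F_r=\emptyset$ and $\mathrm{Cut}(I_r\cap Z)=Z$.

If $r$ is a record requirement, define sets $X_w$ for $w\in O_r^*$ by
$$X_\varepsilon=\emptyset,\qquad X_{ow}=\mathrm{Cut}\big(\{v\in I_r\cap Z:\ \lambda_r(v)\ne o\ \text{ or }\ v\in \mathrm{Pre}(X_w)\}\big).\tag{1}$$
We say that $Z$ *blocks* $r$ when $X_w=Z$ for some $w$.

To interpret these sets, say that a play *avoids* $w$ if either its $r$-record differs from $w$ at a position where both are defined, or its $r$-record is a proper prefix of $w$ and the agent wins the play. No play avoids $\varepsilon$. A play avoids $ow$ iff one of the following holds:

- it never visits $I_r$ and is won by the agent;
- its first visit to $I_r$ has a label other than $o$;
- that label is $o$, and the rest of the play avoids $w$.

By induction, $X_w$ is therefore the set of vertices from which the agent can force the play, within $Z$, to avoid $w$.

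**Lemma 1.** *In a record game without terminals:*

1. *if a trap $Z$ blocks a requirement, the agent wins from every vertex of $Z$;*
2. *if no trap blocks any requirement, the environment wins from every vertex.*

*Proof.* (1) Let $Z$ block $r$. For either kind of requirement we have $\mathrm{Cut}(I_r\cap Z)=Z$, by definition or by monotonicity. So the agent can always force, within $Z$, either another visit to $I_r$ or a win. For a Rabin requirement it does this repeatedly, and wins because $Z$ misses $F_r$.

For a record requirement, take $w$ with $X_w=Z$. Then $w\ne\varepsilon$. The agent plays in phases. In each phase it first follows a strategy that avoids $w$. Once the record of the phase differs from $w$, it forces further visits to $I_r$ until the phase has produced $|w|$ letters.

If some phase lasts forever, the agent wins. Otherwise the record is a concatenation of words of length $|w|$, all different from $w$. For any letter $o$, the record then omits $(wo)^{|w|}$, since the copies of $w$ in this word start at all residues modulo $|w|$. So the play breaks $r$.

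(2) A *task* is either to visit $F_r$, for a Rabin requirement $r$, or to produce a given word $w$ as a factor of the $r$-record, for a record requirement $r$. For a task $t$, let $Z_t$ be the set of vertices from which the agent can enforce "the agent wins and $t$ is never completed".

Suppose that $Z_t\neq\emptyset$. This objective passes to suffixes, so the plays of a strategy enforcing it stay in $Z_t$. Hence $Z_t$ is a trap. If $t$ belongs to a Rabin requirement $r$, then $Z_t$ misses $F_r$, and each of these plays visits $I_r$ or breaks another requirement. If $t$ asks for a word $w$, then each of these plays avoids $w$. In both cases $Z_t$ blocks $r$, contrary to the assumption.

By determinacy, the environment can thus enforce "$t$ is completed or the environment wins" from every vertex and for every $t$. Let it work through a list in which each task appears infinitely often, starting the next task one move after completing the current one. If some task is never completed, the environment wins. Otherwise every $F_r$ is visited infinitely often and every record is rich, so it wins again. (With no requirements, it wins trivially.) ∎

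**Lemma 2.** *Record games can be solved in polynomial space, and the agent has finite-state winning strategies on its winning region.*

*Proof.* Eliminate the terminals, and search for a trap $Z$ that blocks a requirement. If there is none, give the remaining vertices to the environment. Otherwise turn the vertices of $Z$ into terminals won by the agent, and repeat. Each repetition removes at least one vertex. The procedure is correct by Lemma 1 and prefix-independence.

Traps can be enumerated in polynomial space. For a record requirement, the blocking test asks whether $Z$ is reachable from $\emptyset$ in the graph on subsets of $Z$ whose edges are the updates in (1). Savitch's algorithm decides this in polynomial space, given a subroutine for $\mathrm{Cut}$. That subroutine is a recursive call on a game with no more vertices and one requirement fewer. The recursion has linear depth and uses polynomial space at each level.

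By induction on the number of requirements, the strategies for $\mathrm{Cut}$ are finite-state. The strategy in Lemma 1(1) combines finitely many of them using a bounded counter. The overall strategy combines such strategies with attractor strategies. It switches between them only when the play enters a region removed earlier, which happens finitely often. ∎

**Reduction.** We now prove Theorem 2. Build a deterministic Rabin automaton for $\psi$, with transition function $\delta$, of size doubly exponential in $|\psi|$ (see Aminof, De Giacomo, and Rubin 2020). The game has the moves
$$(s,q)\to(s,q,a)\to(s,q,a,s')\to\big(s',\delta(q,(s,a))\big),$$
where the agent picks $a$ and the environment picks $s'\in Tr(s,a)$.

Each Rabin pair of the automaton gives a Rabin requirement. Each pair $p=(s,a)$ of the domain gives a record requirement with alphabet $O_p$, which labels every vertex $(s,q,a,s')$ by $s'$. The agent wins a play from the initial vertex iff the corresponding trace satisfies $\psi$ or is not pattern-fair. The game has size polynomial in the automaton and the explicit domain, so Lemma 2 gives all the claims. ∎

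**Regular local notions.** The algorithm also decides whether any regular local assumption would suffice.

**Theorem 3.** *For a problem $\langle D,\psi\rangle$, the following are equivalent:*

1. *it is solvable under pattern fairness;*
2. *it is solvable under $k$-pattern fairness for some $k$;*
3. *it is solvable under some regular local notion.*

*Proof.* Clearly 2 implies 3, and 3 implies 1 by Fact 1.

Assume 1, and take a finite-state solution $f$. Multiply the game above by the memory of $f$, and keep only the actions that $f$ chooses. Let $C$ be the set of vertices visited infinitely often by some $f$-trace that violates $\psi$. Then $C$ is reachable and strongly connected.

There must be a pair $p$ used in $C$ and a word $w_C\in O_p^*$ that is not the $p$-record of any finite path in $C$. Otherwise we could concatenate paths in $C$ so as to visit all of $C$ infinitely often and make every infinite record rich. That would give a pattern-fair $f$-trace violating $\psi$.

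Let $k$ be an upper bound on $|w_C|$ over the finitely many sets $C$. Then no $f$-trace that violates $\psi$ is $k$-pattern fair. ∎

## 6 Lower Bounds for Pattern-Fair Planning

Both reductions exploit the lack of independence in the same way. The environment can control the sum of two dice while keeping each die fair, so two fair choices simulate an adversarial one.

### Domain complexity

**Theorem 4.** *There is a fixed LTL/LTLf goal for which planning under pattern fairness is PSPACE-hard on explicit domains and EXPSPACE-hard on compact domains.*

**Programs with shared dice.** A *program* is a finite graph with an initial node. Its nodes are a target, choice nodes where the agent picks a successor, and roll nodes. A roll node names a die and has one successor for each face. Each die is named by at most six nodes, its *sites*.

The record of a die lists the faces rolled at all its sites, and a run is *fair* if all its infinite records are rich. The agent *wins* if it has a strategy under which every fair run reaches the target.

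We turn a program into a domain by making the target a sink and adding states $t_\kappa$ and $t_{\kappa,o}$ for each die $\kappa$ and face $o$.

- The $j$th site of $\kappa$ is labelled $call_j$ and leads deterministically to $t_\kappa$.
- The only action at $t_\kappa$ has the outcomes $t_{\kappa,o}$.
- For each site $j$ of $\kappa$, an action labelled $ret_j$ leads deterministically from $t_{\kappa,o}$ to the $o$-successor of that site.

The fixed goal is
$$\psi_0=\Big(\bigwedge_{j\le6}(call_j\to\bigcirc\bigcirc ret_j)\Big)\ \mathsf U\ target .$$
A wrong return before the target falsifies $\psi_0$. Every finite prefix of an $f$-trace extends to a pattern-fair $f$-trace, so a solution makes no such return. Traces with correct returns correspond to runs with the same records. Hence $\psi_0$ is solvable under pattern fairness iff the agent wins the program.

*Proof of Theorem 4.* Let $\Phi$ be a closed prenex quantified Boolean formula with variables $x_1,\dots,x_n$, outermost first. Assume that its matrix is a disjunction of terms with three literals each.

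Give $x_i$ a die $\kappa_i$ with faces $0$ and $1$. To *write* $b$ on $\kappa_i$ is to roll it and jump to the target unless the face is $b$. To *toss* is to roll a two-faced die that has no other site. The program repeats four steps.

1. The agent picks a term.
2. Two three-faced dice belonging to this term are rolled. Their sum modulo 3 *selects* a literal of the term, say on the variable $x_i$. (The second die has three sites.)
3. The gadget of this literal, given in the table below, is executed.
4. For $j=i+1,\dots,n$, the die $\kappa_j$ is *refreshed* by the following loop: toss; on heads roll $\kappa_j$ and repeat; on tails exit.

| Variable $x_i$ | Literal | Gadget | Word added to the record of $\kappa_i$ |
|---|---|---|---|
| existential | $x_i$ | toss; on heads write 1 | $\varepsilon$ or $1$ |
| existential | $\neg x_i$ | toss; on heads write 0 | $\varepsilon$ or $0$ |
| universal | $x_i$ | roll $\kappa_i$; on 1 roll it once more | in $A=\{0,10,11\}$ |
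| universal | $\neg x_i$ | toss; on heads write 0; on tails roll $\kappa_i$, then write 1 | in $B=\{0,01,11\}$ |

The last column assumes that the target is not reached. There is one copy of each gadget and each refresh loop, so each $\kappa_i$ has at most six sites.

We need the fact that no sequence in $(BA)^\omega$ is rich. Give a word $w$ the weight $2^{-|w|}$. Both $A$ and $B$ have total weight 1. Since $0\cdot10=01\cdot0$, the set $BA$ has weight at most $7/8$, and so $(BA)^*$ has finite weight. Every factor of a sequence in $(BA)^\omega$ is a word of $(BA)^*$ with at most three letters added on each side. These factors therefore have finite total weight, whereas $\{0,1\}^*$ has infinite weight.

*Suppose that $\Phi$ is true.* The agent keeps an assignment in which the existential variables follow fixed Skolem functions, and always picks a term that is true under it. Whenever a universal variable $x_i$ is selected, the agent flips it and recomputes the existential variables. This changes no variable before $x_i$.

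Consider a run that misses the target. If it stays in a refresh loop forever, that loop's toss has a record that is not rich. Otherwise, let $x_i$ be the outermost variable selected infinitely often. From some point on no earlier variable is selected, and so $\kappa_i$ is no longer refreshed.

If $x_i$ is existential, its value is eventually constant, so eventually only one of its gadgets is used. Either that gadget's toss has a record that is not rich, or $\kappa_i$ has an infinite, eventually constant record. If $x_i$ is universal, its two gadgets eventually alternate, and the record of $\kappa_i$ has a tail in $(BA)^\omega$. In every case the run is unfair, so the agent wins.

*Suppose that $\Phi$ is false.* Fix a strategy of the agent. The environment keeps an assignment in which the universal variables follow a fixed falsifying strategy for $\Phi$. Every term then has a false literal, and the environment selects the first one. If its variable is existential, the environment flips it and recomputes the universal variables.

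To make the selection, it rolls the first die of Step 2 uniformly at random and sets the second to give the desired sum. It makes every write succeed, and makes all other rolls uniformly at random. The target is never reached. We show that the run is almost surely fair.

Each toss is uniform given the past, and each die of Step 2 is uniform given the run before that step. So these records are almost surely finite or rich, and all refresh loops almost surely terminate. Let $x_i$ again be the outermost variable selected infinitely often.

For $j<i$, the record of $\kappa_j$ is finite. For $j>i$, the die $\kappa_j$ is refreshed infinitely often. Each refresh adds any given word with a fixed positive probability, so the record is almost surely rich.

For $\kappa_i$, draw in advance the words $g_1,g_2,\dots$ and $g'_1,g'_2,\dots$ added by the successive executions of its two gadgets.

- If $x_i$ is universal, its value is eventually constant, so the record shares a tail with $g_1g_2\cdots$ or $g'_1g'_2\cdots$. Both are almost surely rich, because every binary word is a prefix of a word in $A^*$ and a suffix of a word in $B^*$.
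- If $x_i$ is existential, its gadgets eventually alternate, so the record has a tail $g_kg'_lg_{k+1}g'_{l+1}\cdots$. For each of the countably many $(k,l)$, this sequence is almost surely rich.

Thus some fair run misses the target, and the agent does not win. This proves PSPACE-hardness.

For compact domains, let $\Phi$ be described by a circuit that returns the quantifier of a given variable and the literals of a given term. Truth of such formulas is EXPSPACE-complete, by the standard passage to succinct instances (Balcázar, Lozano, and Torán 1992). Each state and action of our domain is named by the number of a variable or term, together with a constant number of further bits. Circuits for the transitions and labels are therefore computable in polynomial time from the circuit for $\Phi$. ∎

### Goal complexity

**Theorem 5.** *There is a fixed domain on which planning for LTL/LTLf goals under pattern fairness is 2EXPSPACE-hard.*

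*Proof.* We reduce from the following tiling problem. An instance has a set $T$ of tiles, horizontal and vertical compatibility relations, a set of permitted tiles for each of the four borders, and a number $n\geq1$ in unary. It asks whether some rectangle of width $N=2^{2^n}$ and positive height can be tiled. This is 2EXPSPACE-complete, by the usual encoding of space-bounded computations (see van Emde Boas 1997).

The idea is that a rich record must eventually spell out a tiling, if one exists. The environment escapes the goal only by pointing to an error in every candidate it produces.

*An auxiliary game.* In each round the environment sets the *data atoms* $\{beg,end,bit,b_1,\dots,b_n\}\cup T$ and the *marks* $e,e',u,u'$. The agent then sets one atom $z$. The *index* of a round is the number written by $b_1\cdots b_n$.

A *segment* is an interval of rounds in which $beg$ holds exactly at the first round and $end$ exactly at the last. Distinct segments are disjoint. On a segment we evaluate the LTLf formula
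$$\chi=\mathit{form}\wedge\neg \mathit{slip}\wedge(\mathit{claim}\to \mathit{refute}).$$
Its parts have polynomial size, using these abbreviations:
$$top=\bigwedge_j b_j,\qquad ones=bit\ \mathsf U\ (bit\wedge top),$$
$$next(\varphi)=\neg top\ \mathsf U\ (top\wedge\bigcirc\varphi),\qquad same(\alpha)=\bigwedge_j\big(b_j\leftrightarrow\Diamond(\alpha\wedge b_j)\big).$$
If the atom $\alpha$ holds exactly once, in a later round, then $same(\alpha)$ says that this round has the current index.

The formula *form* mentions only data atoms, and says the following.

- The index starts at $0$, counts modulo $2^n$, and ends at $2^n-1$. This splits the segment into *cells* of $2^n$ rounds. The values of $bit$ in a cell, most significant first, give its *address*.
- Each cell carries exactly one tile, the same in all its rounds.
- The first address is $0$ and the last is $N-1$. A *row* ends at each cell with address $N-1$. Such a cell is recognised by $ones$ at its first round.
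- These rows meet the horizontal and border constraints.

The formula *slip* says that the environment has exposed an error in counting the addresses modulo $N$. It requires that $e$ and $e'$ each hold exactly once, and that
$$\Diamond\Big(e\wedge next(\neg top\ \mathsf U\ e')\wedge same(e')\wedge\big[\Diamond(e'\wedge bit)\oplus bit\oplus(top\vee\bigcirc ones)\big]\Big),$$
where $\oplus$ is exclusive or.

The formula *claim* says that $u$ and $u'$ each hold throughout one cell and nowhere else, that the $u'$-cell lies in the row after the $u$-cell, and that their tiles are vertically incompatible.

The formula *refute* says that the agent has shown these two cells to have different addresses. It requires that $z$ holds exactly once, and that
$$\Diamond(z\wedge u')\ \wedge\ \Diamond\big(u\wedge same(z)\wedge[bit\oplus\Diamond(z\wedge bit)]\big).$$

Obtain $\hat\chi$ from $\chi$ by recursively replacing $\bigcirc\varphi$ with $\neg end\wedge\bigcirc\varphi$, and $\varphi\,\mathsf U\,\varphi'$ with $(\neg end\wedge\varphi)\,\mathsf U\,\varphi'$. On both finite and infinite plays, the formula
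$$\theta=\Diamond\big(beg\wedge((\neg end\wedge\bigcirc\neg beg)\ \mathsf U\ end)\wedge\hat\chi\big)$$
says that some segment satisfies $\chi$. It has two properties.

(Y) *If a tiling exists, then there are a data word $w$ and an agent strategy such that every resulting play whose data contains $w$ satisfies $\theta$.*

Let $w$ be the segment that encodes the tiling with correct addresses. After each $beg$, the agent raises $z$ at most once. It does so at the first $u'$-round for which an earlier $u$-round, since that $beg$, had the same index and the opposite value of $bit$. On an occurrence of $w$, *form* holds and *slip* fails. If *claim* holds, the two marked cells must have different addresses, and so *refute* holds.

(N) *If no tiling exists, then for every infinite data sequence there is a sequence of marks such that $\theta$ fails, whatever the agent does.*

Treat each segment that satisfies *form* separately. If some address is not the successor of the previous one modulo $N$, mark a wrong bit so that *slip* holds. Otherwise the segment encodes a rectangle of width $N$, which must violate a vertical constraint. Mark the two offending cells. Then *claim* holds, and *refute* fails because their addresses are equal.

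*The fixed domain.* A *lap* of the domain tosses three coins in turn, as in Example 1, and then reaches a choice state. There the agent picks one of four deterministic actions, labelled by the subsets of $\{z,tick\}$. All four return to the initial state $c_1$. A lap takes seven steps.

Let $m\ge4$ be the number of data atoms. We simulate one round by $m$ laps. In lap $j$, the first coin gives the $j$th data atom. For $j\le4$, the exclusive or of the other two coins gives the $j$th mark. The value of $z$ is read from the last action of the round.

The agent must raise $tick$ in exactly the first lap of each round. With $\rho=c_1\wedge\bigcirc^6tick$, this is expressed by
$$clock=\rho\wedge\Box\Big(\rho\to\Big[\bigwedge_{0<i<7m}\neg\bigcirc^i\rho\ \wedge\ \big(\bigcirc^{7m}\rho\vee\bigcirc^{7m-1}\neg\bigcirc true\big)\Big]\Big).$$
On a finite trace, $clock$ also forces a whole number of rounds.

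Obtain $\theta'$ from $\theta$ by replacing each atom with the formula that reads it from the start of a round, $\bigcirc$ with $\bigcirc^{7m}$, and $\varphi\,\mathsf U\,\varphi'$ with $(\rho\to\varphi)\,\mathsf U\,(\rho\wedge\varphi')$. The goal is $clock\wedge\theta'$, which has polynomial size.

If a tiling exists, the agent ticks correctly and follows (Y). Let $\tilde w$ be the bit string that encodes $w$. Its length is a multiple of $m$. On a pattern-fair trace, the record of the first coin contains $(\tilde w0)^m$, and hence a copy of $\tilde w$ that starts at the beginning of a round. So the goal holds.

If no tiling exists, fix any rich record for the first coin. Take the marks given by (N), and encode them as a bit sequence $\eta$ with one bit per lap. For almost every $\xi\in\{0,1\}^\omega$, both $\xi$ and $\xi\oplus\eta$ are rich. Use these as the records of the other two coins. Under every policy, the resulting trace is pattern-fair and violates the goal. ∎

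## 7 Related Work and Discussion

**Related work in planning and verification.** The closest work is that of Aminof, De Giacomo, and Rubin (2020), whose setting we use. Our reduction to record games extends their reduction to Rabin games. D'Ippolito et al. (2011) observed that strong fairness can be too weak for controlling systems with failures, and proposed a stronger condition on failures. Banerjee et al. (2023) give fast algorithms for transition fairness when the winning condition is a Rabin condition on the game graph itself.

Verification has several language-theoretic notions that do capture almost-sure correctness (Pnueli and Zuck 1993; Baier and Kwiatkowska 1998; Völzer and Varacca 2012). They relate each choice to the history of the whole system, and so are not local. The connection between a single rich sequence and measure is due to Staiger (1998), and Proposition 2 is a direct consequence of it. Becher, Carton, and Heiber (2018) study when two normal sequences are independent with respect to finite automata.

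**Sources of the techniques.** Comparing counts by means of Hilbert's tenth problem is classical for rational series (Salomaa and Soittola 1978). The map $\Pi$ adapts the marker method of symbolic dynamics (Hedlund 1969). Lemma 1 follows the trap arguments of Zielonka (1998), and (1) adapts the backward subset construction for alternating automata. Letting the outermost recurring variable decide a game, as in Theorem 4, is an idea of Hunter and Dawar (2005). Nested counters checked by challenges, as in Theorem 5, are standard; see Vardi and Stockmeyer (1985) and Klein and Zimmermann (2016).

**Discussion.** The four assumptions in the table of Section 1 solve strictly increasing classes of problems. The first step is strict by Proposition 2 and the counterexample of Aminof, De Giacomo, and Rubin. The second is strict because one class is decidable and the other is not. The third is strict by Proposition 3.

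Complexity does not follow this order. Under stochastic fairness the probabilities can be ignored, and planning reduces to graph analysis. Corollary 1 shows that this depends on independence: for two unbiased coins with an unknown correlation, almost-sure correctness is already undecidable. That proof fixes the domain and varies the goal. We leave open whether frequency-fair planning is also undecidable for some fixed goal.
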